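# LOWER BOUNDS FOR CONIC APPROXIMATIONS IN THE SEQUENTIAL CONVEX PROGRAM METHOD FOR CHANCE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential convex program method treats an $\varepsilon$-approximation of a chance constrained DC program through convex subproblems, which are approximated by Monte Carlo sampling. Xiao, Gu, Zhang and Zhang asked whether robust optimization can replace the sampling. For bounded affine constraints in dimension $n$, a sample of size $n/\varepsilon$, up to logarithmic factors, approximates the subproblem between any two fixed risk levels. We prove that, in the worst case, no linear, conic quadratic or semidefinite formulation of size polynomial in $n$ achieves this with a smaller exponent of $1/\varepsilon$. A positive power of $1/\varepsilon$ is necessary even for independent random signs. We also construct a chance constrained problem over a semidefinite representable set on which the method finds nearly global minima of linear objectives with quasi-polynomially many subproblems of polynomial size. On this problem, every safe semidefinite approximation of size below $\exp(cn^{1/4}/\log n)$ loses a factor $n^{1/13}$ for some linear objective.

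## 1. Introduction.

We study the chance constrained problem

$$
\text{(P)}\qquad \text{minimize } f(x)\quad\text{subject to}\quad p(x):=\Pr\{c(x,\xi)>0\}\le 1-\alpha,\quad x\in\mathcal X .
$$

Here $\mathcal X\subset\mathbb R^n$ is compact and convex, $0<\alpha<1$, and $c=\max\{c_1,\dots,c_m\}$ with each $c_i$ convex in $x$. Put

$$
g_1(x,\varepsilon):=\mathbb E[\varepsilon+c(x,\xi)]_+,\qquad g_2(x):=g_1(x,0).
$$

Hong, Yang and Zhang [10] replace $p$ by its DC (difference of convex) upper bound $\hat p(x,\varepsilon):=(g_1(x,\varepsilon)-g_2(x))/\varepsilon$. We call the resulting problem $(P_\varepsilon)$. Given $y\in\mathcal X$ and $w\in\partial g_2(y)$, define

$$
\Psi_y(x):=\frac{g_1(x,\varepsilon)-g_2(y)-\langle w,x-y\rangle}{\varepsilon},\qquad
\Omega_y(\beta):=\{x\in\mathcal X:\Psi_y(x)\le\beta\}. \tag{1}
$$

The sequential convex program method moves from $y$ to a minimizer of $f$ over $\Omega_y(1-\alpha)$. Xiao, Gu, Zhang and Zhang [22] extend it to DC objectives, whose concave part is also linearized.

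In both papers the expectations in (1) are sampled, which makes the subproblems large. The conclusions of [22] identify this size as a main obstacle and ask whether robust optimization techniques can be used instead. The standard techniques of this kind give linear, conic quadratic or semidefinite programs [1]. To cover them all, we say that a set $Z$ has a *lift of size $r$* if

$$
Z=\{x:\ \mathcal L(x,z)\succeq0\text{ for some }z\}
$$

for an affine map $\mathcal L$ into the symmetric $r\times r$ matrices. We place no restriction on the coefficients or on the time needed to find them.

Our first result concerns one subproblem. Fix $0\le\beta<\beta'\le1$ and ask for a set $Z$ with

$$
\Omega_y(\beta)\subset Z\subset\Omega_y(\beta'). \tag{2}
$$

For bounded affine constraints, Monte Carlo achieves (2) with $n/\varepsilon$ samples up to logarithms (Theorem 3.1). For each fixed $k$, we give an instance of dimension $O(\varepsilon^{-2/(k+1)})$ on which every lift satisfying (2) has size at least a constant times $\varepsilon^{-1}/\log^{k+1}(1/\varepsilon)$ (Theorem 3.2). So the exponent attained by Monte Carlo is optimal. For independent random signs, a basic model of robust optimization, we prove a lower bound $\varepsilon^{-c}$ with a small absolute constant $c>0$, provided $\beta>0$ (Theorem 3.3).

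Our second result concerns the whole sequence of subproblems. One could try to replace it by a single safe convex approximation of (P), as in [16]. Theorem 4.3 shows that this can require size exponential in a power of $n$, even when the method itself is globally convergent and needs only quasi-polynomially many small subproblems.

Existing complexity results for related sequential methods are upper bounds for reaching approximate stationary points [20, 21]. We know of no earlier lower bound on the conic size of (1). Our proofs build on the theory of extended formulations. Lee, Raghavendra and Steurer [13] gave the first superpolynomial semidefinite bounds for explicit polytopes, and stronger bounds were recently obtained in [5, 11, 17]. To determine the exponent of $1/\varepsilon$, we need a bound that is nearly linear in the number of scenarios and survives approximation. A nearly linear bound for exact linear lifts appears in [12]. We obtain ours by modifying the degree reduction argument of [13].

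A difference of two linear programs can be exponentially smaller than one linear program [2]; see also [8, 19]. Theorem 4.3 is related, but its DC representation is also conditioned well enough for the local method of [10, 22] to converge globally.

Section 2 proves two lower bounds for matrix factorizations. Section 3 applies them to the subproblem, and Section 4 compares the method with a single conic program. Section 5 concludes.

## 2. Lower bounds for conic approximations.

We write $\mathbb S^r_+$ for the positive semidefinite matrices of order $r$ and $\|\cdot\|$ for the Euclidean or Frobenius norm. Expectations over finite sets are uniform. The following fact is standard; see [6].

**Lemma 2.1.** *Let $Z$ have a lift of size $r$. Let $x_j$ be points of $Z$, and let $\ell_i$ be affine functions that are nonnegative on $Z$. Then $\ell_i(x_j)=\langle A_i,B_j\rangle$ for some $A_i,B_j\in\mathbb S^{r+1}_+$.*

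**Proof.** Restrict $\mathcal L$ to the affine hull of its feasible set, and compress it to its range at a relative interior point. The resulting description is strictly feasible. Semidefinite duality gives $\ell_i(x)=\langle A_i',\mathcal L(x,z)\rangle+a_i$ on that hull, with $A_i'\succeq0$ and $a_i\ge0$. Take $A_i=\operatorname{diag}(A_i',a_i)$ and $B_j=\operatorname{diag}(\mathcal L(x_j,z_j),1)$, where $(x_j,z_j)$ is feasible. $\square$

### 2.1. Sets with small intersections.

We use the following theorem of Grigoriev.

**Lemma 2.2.** ([7]; see [13, Section 5.1]) *Let $t=2k+1$ with $k\ge1$. There is a function $D:\{-1,1\}^t\to\mathbb R$ such that $\mathbb ED=1$, $\mathbb E[D(s)(\sum_i s_i)^2]=0$, and $\mathbb E[D\psi^2]\ge0$ for every polynomial $\psi$ of degree at most $k$.*

The next proof follows the scheme of [13]. The difference is that we first discard the factors of large trace. After that, small intersections suffice for the degree reduction, and only a polylogarithmic factor is lost.

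**Lemma 2.3.** *Let $t=2k+1$ with $k\ge1$. Let $\mathcal C$ be a family of $N\ge2$ subsets of a finite set $V$, each of size $t$, any two of which share at most $k$ elements. Suppose that $A_S,B_s\in\mathbb S^r_+$ satisfy*

$$
\Big(\sum_{i\in S}s_i\Big)^2-\frac12=\langle A_S,B_s\rangle\qquad(S\in\mathcal C,\ s\in\{-1,1\}^V).
$$

*Then $r\ge c_kN/(\log N)^{k+1}$, where $c_k>0$ depends only on $k$.*

**Proof.** We may assume $r\le N$. After restricting to the range of $\sum_SA_S$ and applying a congruence, we may also assume $\sum_SA_S=I$. Then $\operatorname{tr}B_s\le Nt^2$. The family $\mathcal C'=\{S:\operatorname{tr}A_S\le2r/N\}$ has at least $N/2$ members. Set

$$
\Phi(s)=\sum_{S\in\mathcal C'}D(s_S)A_S,\qquad \kappa=\max|D|\ge1,\qquad\gamma=\frac1{8t^2}.
$$

The eigenvalues of $\Phi(s)$ lie in $[-\kappa,\kappa]$. Lemma 2.2 gives $\mathbb E\langle\Phi(s),B_s\rangle=-|\mathcal C'|/2\le-N/4$. Hence $\mathbb E[-\lambda_{\min}(\Phi)]_+\ge2\gamma$, and so

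$$
\Pr\{\lambda_{\min}(\Phi)\le-\gamma\}\ge\gamma/\kappa .
$$

Let $Y=(\kappa I-\Phi)^j$ and $W=\mathbb E\operatorname{tr}Y^2$. Then $W\ge(\gamma/\kappa)(\kappa+\gamma)^{2j}$. Eigenvalues of $\Phi$ above $-\gamma/2$ contribute at most $N(\kappa+\gamma/2)^{2j}$ to $W$. Choose $j=O_k(\log N)$ so that this contribution is at most $\gamma W/(8\kappa)$. Then

$$
\mathbb E\operatorname{tr}(\Phi Y^2)\le-\frac\gamma2\cdot\frac78W+\frac\gamma8W\le-\frac\gamma4W. \tag{3}
$$

Expand $Y=\sum_T\hat Y_T\prod_{i\in T}s_i$, where $|T|\le tj$. For each $S$, write $Y=Y_S'+Y_S''$, where $Y_S''$ collects the terms with $|T\cap S|>k$. Any $k+1$ elements lie in at most one member of $\mathcal C$. A given $T$ therefore contributes to $Y_S''$ for at most $(tj)^{k+1}$ sets $S$. By Parseval's identity,

$$
\sum_{S\in\mathcal C'}\mathbb E\|A_S^{1/2}Y_S''\|^2\le(tj)^{k+1}\frac{2r}NW,\qquad
\sum_{S\in\mathcal C'}\mathbb E\|A_S^{1/2}Y_S'\|^2\le\sum_{S\in\mathcal C'}\mathbb E\|A_S^{1/2}Y\|^2\le W .
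$$

When the variables outside $S$ are fixed, $Y_S'$ has degree at most $k$. Thus $\mathbb E[D(s_S)\|A_S^{1/2}Y_S'\|^2]\ge0$. Using $|\|a\|^2-\|b\|^2|\le\|a-b\|(\|a\|+\|b\|)$ and the Cauchy–Schwarz inequality, we obtain

$$
\mathbb E\operatorname{tr}(\Phi Y^2)=\sum_{S\in\mathcal C'}\mathbb E\big[D(s_S)\|A_S^{1/2}Y\|^2\big]\ge-2\kappa W\Big((tj)^{k+1}\frac{2r}N\Big)^{1/2}.
$$

Comparison with (3) gives $r\ge\gamma^2N/(128\kappa^2(tj)^{k+1})$. $\square$

### 2.2. Sets with bounded moments.

This subsection is needed only for Theorems 3.3 and 4.3. It rests on the principle that noise brings a positive semidefinite matrix function close to a positive semidefinite polynomial of low degree. That principle, and its combination with bounded independence, appear in [5] for the Boolean cube; see also [11, 17]. We prove the form needed here, which allows large alphabets and a one-sided moment condition.

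Let $\Sigma$ have $Q\ge2$ elements, and let $\chi_0=1,\chi_1,\dots,\chi_{Q-1}$ be an orthonormal basis of the real functions on $\Sigma$. On $\Sigma^\nu$ we use the product basis $\chi_I$. Its degree $|I|$ is the number of nonzero entries of $I$. Let $N_j$ be the dimension of the space of functions of degree at most $j$.

The noise operator $T_\sigma$ multiplies $\chi_I$ by $\sigma^{|I|}$. For $\sigma\in[0,1]$, it averages over resampling each coordinate independently with probability $1-\sigma$.

**Lemma 2.4.** *Let $1<q\le2$, $\lambda\ge1$ and $0<\sigma\le(q-1)/(4\lambda^2)$. For every $B:\Sigma^\nu\to\mathbb S^r_+$ there is a matrix function $Y$ with $YY^T=T_\sigma B$ whose part $Y_j$ of degree exactly $j$ satisfies*

$$
\mathbb E\|Y_j\|^2\le\lambda^{-j}\Big(r\frac{(\nu Q)^j}{j!}\Big)^{1-1/q}(\mathbb E\operatorname{tr}B^q)^{1/q}.
$$

**Proof.** We construct a block matrix $H\succeq0$ such that

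$$
T_\sigma B=\sum_{I,J}\lambda^{-(|I|+|J|)/2}\chi_I\chi_JH_{IJ},\qquad\operatorname{tr}H^q\le\mathbb E\operatorname{tr}B^q. \tag{4}
$$

First let $\nu=1$. By restricting to the range of $\bar B=\mathbb EB$, assume $\bar B\succ0$. Put $B_t=(1-t)\bar B+tB$ and expand $B_\sigma^{1/2}=\sum_I\chi_IS_I$. The blocks $H_{IJ}=\lambda^{(|I|+|J|)/2}S_IS_J$ form a positive semidefinite matrix and satisfy the identity in (4).

Let $V=\sum_{I\ne0}S_I^2=\bar B-S_0^2$. The nonzero eigenvalues of $H$ are those of $\bar B+(\lambda-1)V$, and this matrix is at most $\lambda\bar B$. Convexity of $X\mapsto\operatorname{tr}X^q$ and operator monotonicity of $X\mapsto X^{q-1}$ give

$$
\operatorname{tr}H^q-\operatorname{tr}\bar B^q\le q\lambda^q\operatorname{tr}(\bar B^{q-1}V). \tag{5}
$$

Fix a letter of $\Sigma$. For $0\le t<1$, let $R_t=\frac d{dt}B_t^{1/2}$ and $\varphi(t)=\operatorname{tr}B_t^q$. Work in an eigenbasis of $B_t$, with eigenvalues $b_i$, and let $E_{ij}$ be the entries of $B-\bar B$. Then $(R_t)_{ij}=E_{ij}/(\sqrt{b_i}+\sqrt{b_j})$, and

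$$
\varphi''(t)=q\sum_{i,j}\frac{b_i^{q-1}-b_j^{q-1}}{b_i-b_j}E_{ij}^2
\ge q(q-1)\sum_{i,j}\max(b_i,b_j)^{q-2}E_{ij}^2
\ge q(q-1)\operatorname{tr}(B_t^{q-1}R_t^2).
$$

Here the quotient is read as a derivative when $b_i=b_j$. We have $V\preceq\mathbb E(B_\sigma^{1/2}-\bar B^{1/2})^2$, and $\bar B\preceq2B_t$ for $t\le\sigma$. By Cauchy–Schwarz,

$$
\operatorname{tr}(\bar B^{q-1}V)\le\sigma\,\mathbb E\int_0^\sigma\operatorname{tr}(\bar B^{q-1}R_t^2)\,dt
\le\frac{4\sigma}{q(q-1)}\,\mathbb E\int_0^1(1-t)\varphi''(t)\,dt .
$$

Since $\mathbb E\varphi'(0)=0$, the last expectation equals $\mathbb E\operatorname{tr}B^q-\operatorname{tr}\bar B^q$. Together with (5), this proves (4) for $\nu=1$.

For general $\nu$, apply this construction to the first coordinate with the others fixed. The result is a positive semidefinite function of the remaining coordinates, of order $Qr$. Apply the construction to that function in the second coordinate, and continue. The identity in (4) is linear in $H$, so it is preserved by noise in the later coordinates. The expected trace of the $q$th power never increases. This proves (4).

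Finally, write $H=UU^T$ with row blocks $U_I$, and put $Y=\sum_I\lambda^{-|I|/2}\chi_IU_I$. Then $\mathbb E\|Y_j\|^2=\lambda^{-j}\sum_{|I|=j}\operatorname{tr}H_{II}$. This sum involves at most $r(\nu Q)^j/j!$ diagonal entries of $H$, so Hölder's inequality for Schatten norms completes the proof. $\square$

For $u,v\in\Sigma^\nu$, let $\operatorname{agr}(u,v)$ count the coordinates where they agree, and put

$$
L_v(u)=\frac{Q\operatorname{agr}(u,v)-\nu}{(Q-1)\nu}.
$$

This function has only a degree one part, and it satisfies $|L_v|\le1$ and $L_v(v)=1$.

**Lemma 2.5.** *Let $1\le k\le\nu$, $\Lambda=\log(e\nu Q/k)$ and $\sigma=10^{-8}/\Lambda$. Suppose that nonempty sets $C,G\subset\Sigma^\nu$, an integer $d$ and a number $K\ge1$ satisfy:*

*(a) $N_{2k}\le2^d$;*

*(b) $\mathbb E_{v\in C}\psi(v)^2\le K\,\mathbb E\psi^2$ for every $\psi$ of degree at most $d$;*

*(c) $\Pr\{u\notin G\}\le\sigma^2/(64N_{2k})$.*

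*If $\sigma/2-L_v(u)=\langle A_v,B_u\rangle$ for all $v\in C$ and $u\in G$, with $A_v,B_u\in\mathbb S^r_+$, then $r^2\ge\sigma2^k/(8K)$.*

**Proof.** Restrict to the span of the ranges of the $B_u$. By a congruence, make the matrix of largest determinant in their convex hull equal to $I$. Its optimality gives $\operatorname{tr}B_u\le r$. Also $\operatorname{tr}A_v=\langle A_v,I\rangle\le2$. Set $B_u=0$ outside $G$.

Let $\Pi$ be the orthogonal projection onto degree at most $2k$. By symmetry its kernel equals $N_{2k}$ on the diagonal. Hence

$$
|\Pi\psi(v)|\le(N_{2k}\mathbb E\psi^2)^{1/2},\qquad|\Pi\psi(v)|\le N_{2k}\mathbb E|\psi|. \tag{6}
$$

We have $T_\sigma(\sigma/2-L_v)(v)=-\sigma/2$. Applying the first bound in (6) to the part of $\sigma/2-L_v$ outside $G$, and using (c), we get

$$
\langle A_v,\Pi T_\sigma B(v)\rangle\le-\sigma/4\qquad(v\in C). \tag{7}
$$

Apply Lemma 2.4 with $\lambda=3200$ and $1-1/q=1/(2\Lambda)$. Write $a_j=(\mathbb E\|Y_j\|^2)^{1/2}$. Since $(\nu Q)^j/j!\le e^{\Lambda j+k}$ and $121\sqrt e\le200$,

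$$
11^ja_j\le r\,e^{k/4}4^{-j}. \tag{8}
$$

We claim that, for $i+j\ge1$,

$$
\big|\mathbb E_{v\in C}\langle A_v,\Pi(Y_iY_j^T)(v)\rangle\big|\le2K\,11^{i+j}a_ia_j. \tag{9}
$$

If $\max(i,j)>d$, this follows from (a) and the second bound in (6).

Otherwise, consider $\pi(\rho)=\mathbb E_{v\in C}\langle A_v,T_\rho(Y_iY_j^T)(v)\rangle$, a polynomial of degree at most $J=i+j$. For $\rho\in[0,1]$, the functions $T_\rho\|Y_i\|^2$ and $T_\rho\|Y_j\|^2$ are sums of squares of functions of degree at most $d$. Thus (b) and Cauchy–Schwarz give $|\pi(\rho)|\le2Ka_ia_j$ on $[0,1]$. By Lagrange interpolation at $0,1/J,\dots,1$, the absolute values of the coefficients of $\pi$ sum to at most

$$
2Ka_ia_j\sum_{l=0}^J\frac{2^JJ^J}{l!\,(J-l)!}\le2Ka_ia_j(4e)^J .
$$

The expression inside the absolute value in (9) is a partial sum of these coefficients. This proves the claim.

Now expand $T_\sigma B=\sum_{i,j}Y_iY_j^T$ in (7) and average over $C$. The terms with $i,j\le k$ are unchanged by $\Pi$, and their sum is positive semidefinite. By (8) and (9), the remaining terms give

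$$
\frac\sigma4\le2Kr^2e^{k/2}\sum_{\max(i,j)>k}4^{-i-j}\le2Kr^2\,2^{-k}.\qquad\square
$$

## 3. Size of the convex subproblem.

Throughout this section $0<\varepsilon\le1$, the $c_i$ are affine in $x$, and $|c_i|\le1$ on $\mathcal X$. Put $c_0=0$. Let $i(\xi)$ be the first index maximizing $c_i(y,\xi)$ over $0\le i\le m$, and take $w=\mathbb E\nabla_xc_{i(\xi)}(y,\xi)$. Then

$$
\varepsilon\Psi_y(x)=\mathbb Eh(x,\xi),\qquad h(x,\xi):=[\varepsilon+c(x,\xi)]_+-c_{i(\xi)}(x,\xi)\in[0,3]. \tag{10}
$$

In both lower bounds below, $g_2$ is differentiable at $y$, so $w$ is unique.

### 3.1. Monte Carlo method.

The method of [22, Section 4.1] replaces the expectation in (10) by an average over $N$ independent samples. Let $\hat\Psi_y$ be the resulting estimate of $\Psi_y$. The upper bound is an application of a known sampling theorem.

**Theorem 3.1.** *Let $0\le\beta<\beta'\le1$, $\tau=(\beta'-\beta)/2$ and $0<\delta<1$. A sample of size*

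$$
N=O\Big(\frac{n\log(2m)\log(3/\varepsilon)+\log(1/\delta)}{\tau^2\varepsilon}\Big)
$$

*suffices for $Z=\{x\in\mathcal X:\hat\Psi_y(x)\le\beta+\tau\}$ to satisfy (2) with probability at least $1-\delta$. With auxiliary variables, $Z$ is obtained from $\mathcal X$ by adding $N(m+1)+1$ linear inequalities.*

**Proof.** Each $h(\cdot,\xi)$ is a maximum of $m+1$ affine functions, which gives the last statement. It also shows that $s\ge n$ inequalities $h(x,\xi_j)>t_j$ produce at most $(es(m+1)/n)^n$ truth patterns as $x$ varies. So the class $\{h(x,\cdot)\}$ has pseudo-dimension $v=O(n\log(2m))$.

Li, Long and Srinivasan [14] prove the following for a class of $[0,1]$-valued functions of pseudo-dimension $v$. With $O((v\log(1/b)+\log(1/\delta))/(a^2b))$ samples, all true and empirical means satisfy $|\mu-\hat\mu|\le a(\mu+\hat\mu+b)$ with probability at least $1-\delta$.

Apply this to $h/3$ with $a=\tau/4$ and $b=\varepsilon/3$. We get $|\Psi_y-\hat\Psi_y|\le\frac\tau4(\Psi_y+\hat\Psi_y+1)$ on $\mathcal X$. If either value is at most $1$, the two differ by at most $\tau$. This gives (2). $\square$

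### 3.2. A lower bound with the same exponent.

We call an instance *regular* if it satisfies Assumptions 2.1 to 2.5 of [22]. These require that:

- $\xi$ has closed support, and the data are continuously differentiable with integrable Lipschitz constants;
- $\Pr\{c(x,\xi)\le t\}$ is continuous in $(t,x)$ for $t$ near $0$;
- the feasible set $\Omega_0$ of (P) is the closure of $\{x\in\mathcal X:p(x)<1-\alpha\}$;
- $g_2$ is differentiable.

In our examples the objective may be any linear function.

**Theorem 3.2.** *Fix $k\ge1$. For every sufficiently small $\varepsilon$ there is an instance with one affine constraint, $|c|\le1$, $\mathcal X=[-1,1]^n$ and $n=O_k(\varepsilon^{-2/(k+1)})$, which is regular for every $\alpha$ and has the following property. For some $y$ with $\hat p(y,\varepsilon)=0$, every lift of a set $Z$ with $\Omega_y(0)\subset Z\subset\Omega_y(1)$ has size at least*

$$
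\frac{c_k'}{\varepsilon\log^{k+1}(1/\varepsilon)},
$$

*where $c_k'>0$ depends only on $k$. Consequently, for no constants $C$ and $\gamma<1$ can (2) always be achieved on boxes with size $O(n^C\varepsilon^{-\gamma})$, even for $m=1$.*

**Proof.** Let $t=2k+1$, and let $Q$ be the largest prime such that $N:=Q^{k+1}\le1/(128t^4\varepsilon)$. Then $N=\Theta_k(1/\varepsilon)$. Put $V=\{1,\dots,t\}\times\mathbb F_Q$, and let $\mathcal C$ consist of the graphs in $V$ of the $N$ polynomials of degree at most $k$. Two of these graphs share at most $k$ points.

The variables are $x_{ij}$ for $i,j\in V$, so $n=(tQ)^2$. Define

$$
\ell_S(x)=\sum_{i,j\in S}x_{ij},\qquad c(x,\xi)=\frac{\zeta-\ell_S(x)}{2t^2},
$$

where $S$ is uniform on $\mathcal C$ and $\zeta$ is independent and uniform on $[-t^2,7/8]$. Let $y$ be the vector of ones. Since $c(y,\xi)<0$, we have $g_2(y)=0$ and $w=0$.

The density of $\zeta$ gives the required continuity and differentiability. If $p(x)>0$, then moving from $x$ toward $y$ strictly decreases $p$. So the instance is regular.

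For $s\in\{-1,1\}^V$, we have $\ell_S(ss^T)=(\sum_{i\in S}s_i)^2\ge1$, because $t$ is odd. Hence $c(ss^T,\xi)\le-1/(16t^2)\le-\varepsilon$, and $ss^T\in\Omega_y(0)\subset Z$. This applies in particular to $y$.

Suppose that $\ell_S(x)<1/2$ for some $S$. The event that this $S$ is drawn and $\zeta\ge3/4$ has probability at least $1/(16t^2N)$. On this event $c(x,\xi)>1/(8t^2)$. Hence $g_1(x,\varepsilon)>1/(128t^4N)\ge\varepsilon$, and $x\notin\Omega_y(1)$.

Thus every function $\ell_S-1/2$ is nonnegative on $Z$. Lemmas 2.1 and 2.3 give the bound. For the last statement, choose $k$ with $\gamma+2C/(k+1)<1$. $\square$

### 3.3. Independent coefficients.

The coefficients in Theorem 3.2 are dependent, whereas many robust approximations assume independence. The next result covers that setting. Its distribution is discrete, so the instance is not regular.

**Theorem 3.3.** *There is an absolute constant $c_*>0$ with the following property. Fix $\beta\in(0,1)$, let $\varepsilon$ be sufficiently small, and put $\nu=\lfloor\log_5(1/\varepsilon)\rfloor$. Let $\mathcal X$ be the unit $\ell_1$-ball of $\mathbb R^{\nu+1}$, and let*

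$$
c(x,\xi)=x_0+\sum_{i=1}^\nu\xi_ix_i,
$$

*where the $\xi_i$ are independent uniform signs. For some $y$ with $\hat p(y,\varepsilon)\le\beta$, every lift of a set $Z$ with $\Omega_y(\beta)\subset Z\subset\Omega_y(1)$ has size at least $\varepsilon^{-c_*}$.*

**Proof.** We use Lemma 2.5 with $\Sigma=\{-1,1\}$, so that $L_v(u)=\langle v,u\rangle/\nu$. For a small absolute constant $\gamma$, put $k=\lfloor\gamma\nu\rfloor$, $d=\lceil\log_2N_{2k}\rceil$ and $N'=N_{2d}$. The usual binomial estimates give

$$
\log N'=O(\gamma\log^2(1/\gamma))\,\nu,\qquad\sigma=\Theta(1/\log(1/\gamma)). \tag{11}
$$

Choose an odd prime $M$ between $2^\nu/(2\nu N'^3)$ and $2^\nu/(\nu N'^3)$.

We first find a hyperplane section of the cube that satisfies condition (b). Draw $a\in\{0,\dots,M-1\}^\nu$ and a residue $b$ modulo $M$ uniformly and independently. For $|T|\le2d$, put

$$
X_T=M\,\mathbb E_\xi\Big[\mathbf 1_{\{\langle a,\xi\rangle\equiv b\}}\prod_{i\in T}\xi_i\Big].
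$$

The events $\langle a,\xi\rangle\equiv b$ are pairwise independent as $\xi$ varies. So $X_T$ has mean $\mathbf 1_{\{T=\emptyset\}}$ and variance at most $M2^{-\nu}$. Call $b$ *good* if every $X_T$ is within $1/N'$ of its mean. By Chebyshev's inequality, we can fix $a$ so that at most a fraction $1/\nu$ of the residues are not good.

Every Fourier coefficient of $\psi^2$ is at most $\mathbb E\psi^2$ in absolute value. Hence, for good $b$ and $\deg\psi\le d$,

$$
M\,\mathbb E[\psi^2\mathbf 1_{\{\langle a,\xi\rangle\equiv b\}}]\le2\,\mathbb E\psi^2. \tag{12}
$$

Call an integer $t$ good if its residue is good and $\Pr\{\langle a,\xi\rangle=t\}\ge1/(\nu^2M)$. The variable $\langle a,\xi\rangle$ takes at most $2\nu M$ values. It is therefore good with probability at least $(1-1/\nu)(1-1/N')-2/\nu$.

Let $t$ be the largest good integer, and let $C=\{v\in\Sigma^\nu:\langle a,v\rangle=t\}$. Then $\Pr\{\langle a,\xi\rangle>t\}\le\beta$ for large $\nu$. By (12), condition (b) holds with $K=2\nu^2$, and $|C|\le4\nu N'^3$.

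Let $G=\{u:\langle v,u\rangle\le\sigma\nu/4\text{ for all }v\in C\}$. Hoeffding's inequality gives $\Pr\{u\notin G\}\le|C|e^{-\sigma^2\nu/32}$. By (11), condition (c) holds if $\gamma$ is small enough and $\nu$ is large.

Put $\rho=1/(8\nu M)$ and

$$
y=(-\rho t-\varepsilon,\ \rho a),\qquad x(z)=y+\frac\rho{4\nu}\Big(-\frac{\sigma\nu}4,\ z\Big)\quad(z\in\mathbb R^\nu).
$$

For large $\nu$ we have $\varepsilon\le\rho/4$ and $\|y\|_1\le1/2$. If $u\in G$, then $\|x(u)-y\|_1\le\rho/2$. So $h(x(u),\xi)$ equals $\varepsilon$ when $\langle a,\xi\rangle>t$, and it vanishes when $\langle a,\xi\rangle<t$. It also vanishes on $C$, by the definition of $G$. The same statements hold at $y$. Thus $\hat p(y,\varepsilon)\le\beta$ and $x(u)\in Z$.

Conversely, let $x(z)\in Z$ and $v\in C$. Since $h\ge0$ and $\mathbb Eh\le\varepsilon$, we have $h(x(z),v)\le2^\nu\varepsilon$. Therefore

$$
\langle v,z\rangle\le\frac{\sigma\nu}4+32\nu^2M2^\nu\varepsilon\le\frac{\sigma\nu}2
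$$

for large $\nu$, because $M\le2^\nu$ and $\varepsilon\le5^{-\nu}$. Apply Lemmas 2.1 and 2.5 to $\{z:x(z)\in Z\}$. A lift of size $r$ must satisfy $(r+1)^2\ge\sigma2^k/(16\nu^2)$, which proves the theorem. $\square$

## 4. Sequential convex programs versus one conic program.

We now build an instance on which the method succeeds and every small safe approximation fails. We use Reed–Solomon codes, which have the low moments of the uniform distribution but can be decoded efficiently. Codes were used for this reason in counterexamples to the low-degree conjecture [4, 9].

### 4.1. A convex function with a small DC representation.

Let $Q$ be a large prime, and put

$$
n=Q^2,\qquad A=Q^{5/6},\qquad d=\lfloor\sqrt Q/128\rfloor .
$$

Let $\Delta$ be the set of nonnegative arrays $x=(x_{ab})_{a,b\in\mathbb F_Q}$ with $\sum_bx_{ab}=1$ for every $a$. Its center $\bar x$ has all entries equal to $1/Q$. Let $C$ be the set of polynomials over $\mathbb F_Q$ of degree less than $2d$.

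We identify a function $v:\mathbb F_Q\to\mathbb F_Q$ with the incidence vector of its graph, so that $\langle v,x\rangle=\sum_ax_{a,v(a)}$. Define the convex function and convex set

$$
F(x)=\sum_{v\in C}[\langle v,x\rangle-A]_+^2,\qquad\mathcal K=\{x\in\Delta:F(x)\le1\}.
$$

The function $F$ vanishes near $\bar x$.

A *network* is a sequence of gates, each computing $[t]_+^2$ for an affine function $t$ of the inputs and earlier gates. Its output is an affine function of the gates.

**Lemma 4.1.** *On $\Delta$, the function $F$ is computed exactly by a network of depth $(\log n)^{O(1)}$. The number of gates, the coefficients and all gate arguments are bounded by $n^{O(1)}$.*

**Proof.** We begin with a parallel form of Sudan's decoder [18]. Let $E\subset\mathbb F_Q^2$ have at most $4Q^{7/6}$ points. There are more than $A^2/(32d)\ge|E|$ monomials $T^iY^j$ with $i\le A/4$ and $j\le A/(8d)$. So some nonzero combination $R(T,Y)$ of them vanishes on $E$. If the graph of $v\in C$ meets $E$ in more than $A/2$ points, then $R(T,v(T))=0$, since this polynomial has degree at most $A/2$.

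As $\deg_YR<Q$, there is a $j$ such that $\partial_Y^jR(T,v(T))=0$ and $\partial_Y^{j+1}R(T,v(T))\ne0$. The latter polynomial has degree less than $Q$, so it is nonzero at some $a\in\mathbb F_Q$. Newton iteration for $\partial_Y^jR$ in $\mathbb F_Q[[T-a]]$, started at $v(a)$, recovers $v$ in $O(\log Q)$ steps. We try all $Q^3$ possible triples $(j,a,v(a))$ in parallel and replace failed or repeated candidates by zero vectors.

Nonzero solutions of homogeneous linear systems over $\mathbb F_Q$ can be computed by Boolean circuits of polynomial size and polylogarithmic depth [3, 15]. The same holds for arithmetic on truncated power series. We obtain such a circuit that maps $E$ to $Q^3$ vectors. Its nonzero outputs are distinct members of $C$, and they include every $v$ meeting $E$ in more than $A/2$ points.

For $x\in\Delta$ and $\tau\in[A/(4Q),A/(2Q)]$, the set $E=\{(a,b):x_{ab}\ge\tau\}$ has at most $4Q^{7/6}$ points. If $\langle v,x\rangle>A$, then $v$ meets $E$ in more than $A-Q\tau\ge A/2$ points. So the circuit lists every nonzero term of $F(x)$.

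It remains to carry out the thresholding in a network. Networks compute squares, since $t^2=[t]_+^2+[-t]_+^2$, and hence products. They also compute the function

$$
2[t]_+^2-4[t-\tfrac12]_+^2+2[t-1]_+^2,
$$

which increases from $0$ to $1$ on $[0,1]$ and is constant on each side.

Divide the range of $\tau$ into $n+1$ equal intervals $I_l$. Let $b_l$ be a step of this kind that rises on the middle third of $I_l$. From two more steps, form $\omega_l:\mathbb R\to[0,1]$ equal to $0$ on that middle third and to $1$ outside the interior of $I_l$. Put

$$
w_l(x)=\prod_{i=1}^n\omega_l(x_i),\qquad\pi_l=w_l\prod_{l'<l}(1-w_{l'}).
$$

The interior of some $I_l$ contains no coordinate of $x$. Thus some $w_l$ equals $1$, and $\sum_l\pi_l=1$. Whenever $\pi_l(x)>0$, the numbers $b_l(x_i)$ are exactly the bits of $E$, with $\tau$ the midpoint of $I_l$.

For each $l$, feed these numbers to the circuit, replacing NOT by $1-u$ and AND by multiplication. All values remain in $[0,1]$. If $v^{l,j}(x)$ are the output vectors, then

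$$
F(x)=\sum_l\pi_l(x)\sum_j[\langle v^{l,j}(x),x\rangle-A]_+^2 .
$$

Computing long products by balanced trees gives the stated bounds. $\square$

**Lemma 4.2.** *There is a number $L$ with $1\le L\le\exp((\log n)^{O(1)})$ such that the epigraph of $F(x)+L\|x\|^2$ over $\Delta$ has a lift of size $n^{O(1)}$.*

**Proof.** Let $R=n^{O(1)}$ bound the gate arguments, and put

$$
\Gamma=\operatorname{conv}\{(t,t^2,[t]_+^2,[t]_+^4):|t|\le R\}.
$$

This is the convex hull of two polynomial arcs. The classical description of moments on an interval gives it a lift of constant size.

For each input, introduce $V_i=x_i$ and a variable $W_i\ge x_i^2$. For a gate $j$ with argument $b_j+\sum_i\gamma_{ji}h_i$, where the $h_i$ are its predecessors, introduce variables satisfying

$$
U_j=b_j+\sum_i\gamma_{ji}V_i,\qquad(U_j,S_j,V_j,W_j)\in\Gamma,\qquad S_j-U_j^2\le\|\gamma_j\|^2\sum_i(W_i-V_i^2). \tag{13}
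$$

The last constraint is convex quadratic, because $\|\gamma_j\|^2I-\gamma_j\gamma_j^T\succeq0$. Hence this system, with $x\in\Delta$, has a lift of polynomial size. Let $V_{\rm out}$ be the output expression evaluated at the $V_j$.

A point of $\Gamma$ comes from a random $t\in[-R,R]$ with mean $U_j$ and variance $S_j-U_j^2$. On this interval $[t]_+^2$ is $2R$-Lipschitz and has a $2$-Lipschitz derivative. Writing $h_j(x)$ for the true gate value, we obtain

$$
0\le W_j-V_j^2\le4R^2(S_j-U_j^2),
$$

$$
|V_j-h_j(x)|\le S_j-U_j^2+2R\sum_i|\gamma_{ji}|\,|V_i-h_i(x)| .
$$

By (13), the largest variance or error grows by a factor of at most $n^{O(1)}$ per layer. So, for an $L$ of the stated size,

$$
|V_{\rm out}-F(x)|\le L\sum_{i=1}^n(W_i-x_i^2),
$$

where the sum runs over the inputs. Thus $V_{\rm out}+L\sum_{i=1}^nW_i\ge F(x)+L\|x\|^2$. The true values and their squares satisfy (13) and give equality. Bounding $V_{\rm out}+L\sum_{i=1}^nW_i$ from above therefore describes the epigraph. $\square$

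### 4.2. The chance constrained problem.

Put $M=nL$. The decision vector is $z=(x,s)\in\mathbb R^{n+1}$, and

$$
\mathcal X=\{(x,s):x\in\Delta,\ F(x)+L\|x\|^2\le Ms,\ s\le1\}.
$$

This set is compact and convex, and it has a lift of polynomial size.

Let $\kappa=\min(\alpha,1-\alpha)/2$. Choose a bounded random variable $\zeta$ with density at most $1$ such that

$$
\Pr\{\zeta+t>0\}=\frac12+\frac t8-\frac{t^2}{32}\qquad(|t|\le2).
$$

Such a variable exists, since the right side increases from $1/8$ to $5/8$ with slope at most $1/4$. The single affine constraint $c(z,\xi)$ is drawn as follows, with all choices independent:

- with probability $\kappa$, it is $\zeta\pm x_i$, with a uniform sign and a uniform index $i$;
- with probability $\kappa$, it is $\zeta'+s-1/M$, with $\zeta'$ uniform on $[-16,16]$;
- with probability $1-\alpha-\kappa$, it is a uniform constant in $[2,3]$;
- with probability $\alpha-\kappa$, it is a uniform constant in $[-3,-2]$.

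For a linear objective $f(x)$, let $f^*$ be the optimal value of (P).

**Theorem 4.3.** *Fix $\alpha\in(0,1)$. For every sufficiently large prime $Q$, this instance is regular, the projection of $\Omega_0$ onto $x$ is the convex set $\mathcal K$, and the following hold.*

*(i) Let $f(x)$ be linear with $\max_\Delta f-\min_\Delta f\le1$. Let $0<\delta<1$ and $\varepsilon=\delta/(12M)$. Every subproblem has an exact lift of size $n^{O(1)}$. From any feasible point of $(P_\varepsilon)$, the method reaches a feasible point of (P) with value at most $f^*+\delta$ within*

$$
\exp\big((\log n)^{O(1)}\big)\,\delta^{-2}\log(2/\delta)
$$

*iterations.*

*(ii) Suppose that $Z\subset\Omega_0$ satisfies*

$$
f(\bar x)-\inf_Zf\ \ge\ n^{-1/13}\big(f(\bar x)-f^*\big)
$$

*for every linear $f(x)$. Then every lift of $Z$ has size at least $\exp(c'n^{1/4}/\log n)$, where $c'>0$ is an absolute constant.*

**Proof.** Put $\eta=Ms-L\|x\|^2$. For $z\in\mathcal X$ and $0\le t\le1$, direct calculation gives

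$$
\Pr\{c(z,\xi)+t>0\}=1-\alpha+\frac\kappa{32}\Big(\frac{\eta-1}M+5t-t^2\Big). \tag{14}
$$

Since $\|x\|^2\le Q$, the inequality $\eta\le1$ implies $s\le1$. In the coordinates $(x,\eta)$, the set $\Omega_0$ is therefore the convex set $\{x\in\Delta,\ F(x)\le\eta\le1\}$. It projects onto $\mathcal K$, and $(\bar x,0)$ is strictly feasible. Together with the existence of the densities, this proves regularity.

*(i)* The function $t\mapsto\mathbb E[\zeta+t]_+$ is cubic on $[-2,2]$, and the cubic terms in $x_i$ cancel between the two signs. So $g_1(\cdot,\varepsilon)$ is a convex quadratic on $\mathcal X$. This gives the size of the subproblems. The density bounds also show that $\nabla g_2$ is $1$-Lipschitz.

Averaging (14) over $t\in[0,\varepsilon]$ gives

$$
\hat p(z,\varepsilon)=1-\alpha+\frac\kappa{32M}(\eta-1+b),\qquad b=M\Big(\frac{5\varepsilon}2-\frac{\varepsilon^2}3\Big)\in(0,\delta/4].
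$$

Let $x^*$ minimize $f$ on $\mathcal K$, and put

$$
x^\circ=(1-\delta/2)x^*+(\delta/2)\bar x,\qquad\eta^\circ=1-\delta/2 .
$$

Then $F(x^\circ)\le\eta^\circ$ and $f(x^\circ)\le f^*+\delta/2$.

Let $z$ be feasible for $(P_\varepsilon)$, with coordinates $(x,\eta)$. For $t\in[0,1]$, let $z_t$ have coordinates $(1-t)(x,\eta)+t(x^\circ,\eta^\circ)$. Then $z_t\in\mathcal X$. Its $x$-component differs from that of $z$ by at most $t\sqrt{2Q}$, and its $s$-component by at most $t(1/M+2\sqrt2/Q)\le t$. Hence $\|z_t-z\|^2\le2nt^2$, and

$$
\Psi_z(z_t)\le\hat p(z_t,\varepsilon)+\frac{\|z_t-z\|^2}{2\varepsilon}\le1-\alpha-\frac{\kappa\delta t}{128M}+\frac{nt^2}\varepsilon .
$$

So $z_t$ is feasible for the subproblem when $t=\kappa\delta^2/(1536M^2n)$. All iterates remain feasible for $(P_\varepsilon)$, because $\Psi_z\ge\hat p$, and they satisfy

$$
f(x^{j+1})-f(x^\circ)\le(1-t)\big(f(x^j)-f(x^\circ)\big).
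$$

After $\lceil t^{-1}\log(2/\delta)\rceil$ iterations, the value is at most $f^*+\delta$.

*(ii)* Let $\vartheta=n^{-1/13}$, and let $Z'\subset\mathcal K$ be the projection of a set $Z$ with a lift of size $r$. By separation, the closure of $Z'$ contains $\bar x+\vartheta(\mathcal K-\bar x)$. The point $\bar x$ lies in the relative interior of $\mathcal K$, so $Z'$ itself contains $\bar x+\frac\vartheta2(\mathcal K-\bar x)$. Thus

$$
Z''=\bar x+\frac2\vartheta(Z'-\bar x)
$$

contains $\mathcal K$ and has a lift of size $r$. For $v\in C$, we have $\langle v,\bar x\rangle=1$, and $\langle v,x\rangle\le A+1$ on $\mathcal K$. Hence, on $Z''$,

$$
\frac{\langle v,x\rangle-1}{Q-1}\le\frac{2A}{\vartheta(Q-1)}=O(Q^{-1/78}). \tag{15}
$$

We apply Lemma 2.5 with $\Sigma=\mathbb F_Q$, $\nu=Q$ and $k=\lfloor d/(4\log_2Q)\rfloor$. Condition (a) holds because $N_{2k}\le Q^{4k}$. Any $2d$ values of a uniform member of $C$ are independent and uniform, so (b) holds with $K=1$.

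Let $G=\{u:\operatorname{agr}(u,v)\le A\text{ for all }v\in C\}$. The union bound gives $\Pr\{u\notin G\}\le Q^{2d}/\lceil A\rceil!$, which implies (c) for large $Q$. The function $F$ vanishes on $G$, so $G\subset Z''$.

At a word $u$, the left side of (15) equals $L_v(u)$. Its right side is below $\sigma/2$ for large $Q$, since $\sigma=\Theta(1/\log Q)$. Lemmas 2.1 and 2.5 now give $(r+1)^2\ge\sigma2^k/8$, and $k=\Theta(n^{1/4}/\log n)$. $\square$

## 5. Conclusions.

For bounded affine constraints, the best worst-case exponent of $1/\varepsilon$ in a conic approximation of the subproblem is one, when polynomial dependence on the dimension is allowed. The Monte Carlo method already attains it. Independent coefficients do not remove the need for a power of $1/\varepsilon$. Moreover, the sequence of subproblems cannot in general be replaced by one small safe semidefinite approximation that serves all linear objectives.

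These are worst-case statements, and they leave room for compact formulations under special distributions. Theorems 3.2 and 3.3 concern approximations of the subproblem in the sense of (2). Theorem 4.3 covers arbitrary safe semidefinite approximations, but it uses a specially constructed set $\mathcal X$. We have not determined the best exponent for independent coefficients, nor whether the iteration bound in Theorem 4.3 can be made polynomial.
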